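# The Number of Bits per Image Needed for Universal Joint Clustering and Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raman and Varshney showed that $m$ images with $n$ i.i.d. pixels and an unknown joint law can be clustered and registered consistently. We determine how far the images can be compressed beforehand, for fixed $m$, a fixed finite alphabet, and cyclic translations. If each image is reduced separately to $k$ bits, a scheme that is consistent for every joint law exists if and only if $k$ grows faster than
$$n^{\frac{m-2}{m-1}}(\log n)^{\frac1{m-1}}.$$
The same threshold governs the memory carried between images by an algorithm that sees each image once. If images in a cluster are assumed pairwise dependent, the threshold falls to $\log n$. The polynomial lower bound applies to every dependent law of full support under which any $m-1$ images are independent, even if the law is known. For these laws the best error probability is $\exp(-\Theta(k^{m-1}/n^{m-2}))$, for $k$ between a constant multiple of the threshold and $n$. With unrestricted interaction and $m\ge3$, we prove the weaker bound $k=\Omega(n^{1-2/m})$ for a weakly biased parity law.

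## I. Introduction

Imagine several cameras, each of which can send only a short message to a server. The server must decide which cameras see the same scene and how their frames are offset. Nobody knows the statistics of the scenes or of the sensors. How long must the messages be?

Raman and Varshney [1] treated this task when the server holds every pixel. Their algorithms compare the empirical multiinformation, and related functionals, across candidate alignments. The output has only $O(\log n)$ bits, so one may hope to keep their guarantees while storing much less than the images.

The answer depends on a condition that looks minor. The lower bound in [1, eq. (2)], applied within a cluster, makes every two images of a scene dependent. Consistency of the multiinformation rule does not need this, because misaligning part of a cluster lowers the multiinformation even when all pairs are independent. We show that under the condition the images can be cut down to about $\log n$ bits. Without it, three images already need $\sqrt{n\log n}$ bits each, and the power of $n$ tends to one as $m$ grows.

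### A. Prior Work

Universal alignment of uncompressed data is studied in [1]–[3]. For two signals, much is known about compression. Weiss, Kochman and Wornell [4] estimate the delay between two Gaussian signals with error exponentially small in the message length. Hadar, Liu, Polyanskiy and Shayevitz [5] bound what two parties can learn about a correlation from $k$ bits. Shifts can be read from a few Fourier coefficients [6], and short sketches exist for strings that match after a rotation with few errors [7], [8]. Our pairwise case follows these ideas. The new phenomena concern three or more images.

The closest result is Gavinsky's $\Omega(\sqrt n)$ bound for shifted approximate equality [9], a two-party problem about a noisy parity of four strings. His Lemma 3 shows that a min-entropy deficiency of $k$ in two strings leaves a deficiency of $O(k^2/n)$ in their noisy, randomly shifted XOR. This essentially gives the first inequality of our Theorem 1 for a binary parity of three images. His main theorem gives the exponent of our Theorem 3 for $m=4$, in a stronger model. Exponents of the form $1-1/d$ also occur for hidden hypermatching [10], where a uniformly random hypermatching takes the place of the translations.

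We borrow several tools. Lemma 1 adapts the entropy proof of the level-one inequality [11], and our pixel-by-pixel couplings are in the spirit of Marton [12]. The achievable scheme combines summation of samples to shorten a shift search [13], dilations as used in sparse Fourier transforms [14], and delay estimation by cumulants [15].

### B. Our Contributions

The results are governed by the quantity
$$J=k^d/n^{d-1}.$$
Theorem 1 concerns every source of full support in which any $d$ images are independent. It shows that $k$-bit descriptors cannot register two images unless $J=\Omega(\log n)$, and that the error probability is at least $\frac14e^{-O(J)}$.

Theorem 2 gives a matching scheme for sources whose clusters are connected by dependencies among at most $d+1$ images. Sampling pixels at random does not attain this bound, since $d+1$ independent samples of size $k$ share only $k^{d+1}/n^d$ aligned locations on average. We use coarse thumbnails instead.

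Together these theorems give the thresholds and error probabilities in the abstract. Theorem 3 shows that interaction does not remove the polynomial cost.

## II. Model

### A. Images and Transformations

Fix $m\ge2$, an alphabet size $r\ge2$ and a dimension $q\ge1$. Pixels are indexed by $G=\mathbb Z_N^q$, and $n=N^q\ge2$. Logarithms are natural.

A *source* is a pmf $P$ on $[r]^m$, with marginals $P_j$. The vectors $\tilde X(g)=(\tilde X_1(g),\dots,\tilde X_m(g))$, $g\in G$, are i.i.d. with law $P$. The shifts $S_1,\dots,S_m$ are uniform on $G$ and independent of each other and of $\tilde X$. The observed images are
$$X_j(g)=\tilde X_j(g+S_j).$$
A tilde always marks the aligned frame. This is the model of [1] for translations, with the assignment to scenes fixed, the scenes averaged out, and no assumption of pairwise dependence.

**Definition 1.** A source is *positive* if $P(x)>0$ for all $x$. It is *$d$-wise independent* if any $d$ coordinates are mutually independent. Its *clusters* are the blocks of the finest partition of $[m]$ into mutually independent blocks.

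For $0<\epsilon<1$, the *parity source*
$$P_\epsilon(x)=2^{-m}(1+\epsilon x_1\cdots x_m),\qquad x\in\{\pm1\}^m,$$
is positive and $(m-1)$-wise independent, and has one cluster. For $m=3$ it describes two binary images and a noisy map of where they differ.

### B. Descriptors and Protocols

Party $j$ holds $X_j$ and writes at most $k\ge1$ bits. A decoder sees everything written. Computation and randomness, shared or private, are free.

**Definition 2.** In a *descriptor scheme*, no party sees the other messages. In a *one-pass scheme*, the parties write in the order $1,\dots,m$ and see the earlier messages. In an *interactive scheme*, they may take any number of turns.

An algorithm that sees the images in order and keeps $k$ bits between them is a one-pass scheme. Once the randomness is fixed, the inputs that produce a given transcript $\tau$ form a product set $\prod_j\mathcal R_j(\tau)$.

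### C. Performance Metrics

The decoder outputs a partition and shifts $\hat S_j$. It is correct if the partition consists of the clusters and $\hat S_i-\hat S_j=S_i-S_j$ whenever $i,j$ share a cluster. Only these differences are identifiable. We write $P_e$ for the error probability, and call a sequence of schemes *consistent* for $P$ if $P_e\to0$.

## III. Necessary Conditions

**Theorem 1.** Let $1\le d\le m-1$, and let $P$ be positive and $d$-wise independent. There is a constant $C$, depending only on $P$, such that the following holds for every $k$-bit descriptor scheme and, if $d=m-1$, for every $k$-bit one-pass scheme. The scheme may depend on $P$, and the decoder may be given all of $X_m$.

The probability $p$ of estimating $S_m-S_1$ incorrectly satisfies
$$p\ge1-\frac{CJ+\log2}{\log n},\qquad p\ge\tfrac14e^{-CJ}.\tag{1}$$
The two error probabilities of any test between $P$ and $P_{1,\dots,m-1}\otimes P_m$ sum to at least $1-\sqrt{CJ}$.

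If, in addition, $P$ is binary with uniform marginals and $\max_x|2^mP(x)-1|\le\epsilon\le\epsilon_0(m)$, one can take $C=C_m\epsilon^2$.

The idea is that a $k$-bit message has total influence $O(k)$ over the pixels of an image. Information about a pixel of $X_m$ requires $d$ such influences at the same aligned location, and random shifts make this rare.

### A. Influence of a Pixel

Write $u^{g\to a}$ for the image $u$ with pixel $g$ set to $a$.

**Lemma 1.** Let $T$ be a channel on $[r]$ with all entries at least $\delta>0$. For a nonempty $\mathcal R\subseteq[r]^G$, let $F(u)=T^{\otimes G}(\mathcal R\mid u)$ and
$$\beta(g)=\max_a\left(\frac{F(u^{g\to a})}{F(u)}-1\right)^2.$$
For every $u$, these ratios lie in $[\delta,1/\delta]$, and
$$\sum_g\beta(g)\le2\delta^{-2}\log\frac1{F(u)}.$$

*Proof.* Let $\nu$ be $T^{\otimes G}(\cdot\mid u)$ conditioned on $\mathcal R$, with marginals $\nu_g$. Then
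$$\frac{F(u^{g\to a})}{F(u)}=\sum_x\nu_g(x)\frac{T(x\mid a)}{T(x\mid u(g))}\in[\delta,1/\delta].$$
The sum equals $1$ if $\nu_g$ is replaced by $T(\cdot\mid u(g))$. By Pinsker's inequality,
$$\beta(g)\le\delta^{-2}\|\nu_g-T(\cdot\mid u(g))\|_1^2\le2\delta^{-2}D\big(\nu_g\,\|\,T(\cdot\mid u(g))\big).$$
Divergence from a product measure is superadditive. The divergences on the right therefore sum to at most $D(\nu\|T^{\otimes G}(\cdot\mid u))=\log(1/F(u))$. ∎

We also need a bound on self-information. If $\tau$ takes at most $2^{mk}$ values and $\Lambda=-\log\mathbb P(\tau)$, then $\mathbb P[\Lambda>mk\log2+y]\le e^{-y}$. Hence, for each fixed $h>0$,
$$\mathbb E\Lambda^h=O(k^h).\tag{2}$$

### B. Information About One Pixel

It suffices to prove Theorem 1 for each value of the scheme's randomness, so let the scheme be deterministic. Let $\tau$ consist of the first $m-1$ messages. The decoder sees $(\tau,X_m)$.

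We first write $X_1,\dots,X_{m-1}$ as noisy versions of hidden images. Let
$$T_j(x\mid u)=\rho\mathbf 1\{x=u\}+(1-\rho)P_j(x).$$
This channel is invertible on signed measures. Its inverse preserves total mass, fixes $P_j$, and tends to the identity as $\rho\to1$. Apply $T_j^{-1}$ to coordinate $j$ of $P$ for every $j<m$. For $\rho<1$ close enough to $1$, the result $P'$ is a positive, $d$-wise independent pmf with the same one-coordinate marginals.

We may thus draw $(\tilde U(g),\tilde X_m(g))\sim P'$ independently for each $g$, where $\tilde U=(\tilde U_1,\dots,\tilde U_{m-1})$, and obtain $\tilde X_j$ by passing $\tilde U_j$ through $T_j$. Put $U_j(g)=\tilde U_j(g+S_j)$.

Let $w(z\mid u)$ be the law under $P'$ of the last coordinate given the others. Let $\delta>0$ be a lower bound for all entries of $w$ and the $T_j$, and set
$$\eta=\max_{z,u}|w(z\mid u)-P_m(z)|.$$
In the next two lemmas, implied constants depend only on $m,r,\delta$.

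**Lemma 2.** Let $\pi_g$ be the conditional law of $\tilde X_m(g)$ given $S$, $\tau$ and $(\tilde U(g'))_{g'\ne g}$. Then
$$\sum_g\mathbb E\|\pi_g-P_m\|_\infty^2=O(\eta^2J).$$

*Proof.* Define $F_j$ and $\beta_j$ by Lemma 1, using $T_j$, the set $\mathcal R_j(\tau)$ and $u=U_j$. The probability of $\tau$ given $(S,U)$ is $\prod_{j<m}F_j(U_j)$.

Fix $g$ and write
$$1+e_j(a)=F_j\big(U_j^{(g-S_j)\to a}\big)/F_j(U_j).$$
Then $1+e_j\in[\delta,1/\delta]$ and $e_j^2\le\beta_j(g-S_j)$. Bayes' rule gives
$$\pi_g(z)-P_m(z)=\frac{\sum_uP'(u)\,[w(z\mid u)-P_m(z)]\prod_{j<m}(1+e_j(u_j))}{\sum_uP'(u)\prod_{j<m}(1+e_j(u_j))}.$$
The denominator is at least $\delta^{m-1}$. Expand the product in the numerator. A term with at most $d-1$ factors $e_j$ vanishes, because the last coordinate of $P'$ is independent of any $d-1$ others. In each remaining term, keep $d$ factors and bound the rest by $1/\delta$. This yields
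$$\|\pi_g-P_m\|_\infty^2\le O(\eta^2)\sum_{A\subseteq[m-1],\,|A|=d}\ \prod_{j\in A}\beta_j(g-S_j).\tag{3}$$

Fix such a set $A$. The arrays $(\beta_j)_{j\in A}$ are functions of $(U_j,X_j)_{j\in A}$. For a descriptor scheme this holds because $X_j$ determines $\mathcal R_j(\tau)$. For a one-pass scheme with $d=m-1$ it holds because $A=[m-1]$.

Given $S$, the pairs $(U_j,X_j)$, $j\in A$, are independent, and each has i.i.d. pixels. Their joint law does not depend on $S$. So $(\beta_j)_{j\in A}$ is independent of $S$, and
$$\mathbb E\sum_g\prod_{j\in A}\beta_j(g-S_j)=n^{1-d}\,\mathbb E\prod_{j\in A}\sum_g\beta_j(g).$$
By Lemma 1, each sum on the right is $O(\Lambda)$, where $\Lambda=-\log\mathbb P(\tau\mid S,U)$. Apply (2) conditionally on $(S,U)$ and substitute in (3). ∎

### C. Error Analysis

Let $\mu$ be the law of $(S,\tau,X_m)$. Let $\mu_0$ be the law in which $X_m$ is replaced by an image with i.i.d. $P_m$ pixels, independent of $(S,\tau)$. We need the divergence in both directions, one for each inequality in (1).

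**Lemma 3.** Both $D(\mu\|\mu_0)$ and $D(\mu_0\|\mu)$ are $O(\eta^2J)$.

*Proof.* Order $G$ arbitrarily. Let $\bar\pi_g$ be the law of $\tilde X_m(g)$ given
$$\mathcal H_g=\big(S,\tau,(\tilde U(g'))_{g'<g}\big).$$
Since $\bar\pi_g=\mathbb E[\pi_g\mid\mathcal H_g]$, Jensen's inequality extends Lemma 2 to $\bar\pi_g$. Put
$$\lambda_g=1-\min_z\frac{P_m(z)}{\bar\pi_g(z)}.$$
Both pmfs have entries at least $\delta$. Thus $0\le\lambda_g\le1-\delta$ and $\lambda_g\le\|\bar\pi_g-P_m\|_\infty/\delta$.

In the true experiment, given $(S,\tau,\tilde U)$, the pixels $\tilde X_m(g)$ are independent with laws $w(\cdot\mid\tilde U(g))$. Define a second experiment with the same $(S,\tau,\tilde U)$, in which they are conditionally independent with laws
$$w_g^0=(1-\lambda_g)\,w(\cdot\mid\tilde U(g))+\big[P_m-(1-\lambda_g)\bar\pi_g\big].$$
The bracket is nonnegative and has mass $\lambda_g$. Hence $w_g^0$ is a pmf with entries at least $\delta^2$, each within $\lambda_g$ of the corresponding entry of $w(\cdot\mid\tilde U(g))$. Bounding divergence by $\chi^2$, the divergence between the experiments in either direction is at most
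$$r\delta^{-2}\sum_g\mathbb E\lambda_g^2=O(\eta^2J).$$

In the second experiment, the pixels of $\tilde X_m$ before $g$ are generated from $\mathcal H_g$ and fresh randomness. Given $\mathcal H_g$, they are therefore independent of $\tilde U(g)$. The law of $\tilde X_m(g)$ given these pixels and $\mathcal H_g$ is
$$\mathbb E[w_g^0\mid\mathcal H_g]=(1-\lambda_g)\bar\pi_g+P_m-(1-\lambda_g)\bar\pi_g=P_m.$$
So $(S,\tau,X_m)$ has law $\mu_0$ in the second experiment. Data processing finishes the proof. ∎

*Proof of Theorem 1.* Under $\mu_0$, the shift $S_m$ is independent of $(S_1,\tau,X_m)$, so the estimate is correct with probability $1/n$. Data processing for this event gives
$$(1-p)\log n-\log2\le D(\mu\|\mu_0),\qquad(1-\tfrac1n)\log\tfrac1p-\log2\le D(\mu_0\|\mu).\tag{4}$$
With Lemma 3 this proves (1). The law $\mu_0$ is the one generated by the source $P_{1,\dots,m-1}\otimes P_m$, so the testing bound follows from Pinsker's inequality.

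For the last claim take $\rho=1/2$. Then $P'$ is within $O(\epsilon)$ of uniform. For small $\epsilon$ we may take $\delta=1/4$, and $\eta=O(\epsilon)$. ∎

## IV. Achievable Scheme

### A. Cumulants for Clustering

The joint cumulant of variables $(\xi_j)_{j\in A}$ is
$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\mathbb E\prod_{j\in I}\xi_j,$$
where $\mathcal P$ runs over the partitions of $A$. We use its standard properties. It is multilinear, and it vanishes if the variables split into two nonempty independent families. For $|A|\ge2$ it is unchanged by adding constants to the variables. Finally, $\mathbb E\prod_{j\in A}\xi_j$ is the sum over partitions of the products of the cumulants of the blocks.

Let $\kappa_A(x)$ be the joint cumulant of the indicators $\mathbf 1\{\tilde X_j(0)=x_j\}$, $j\in A$.

**Lemma 4.** The clusters are the connected components of the hypergraph $\{A:\kappa_A\not\equiv0\}$ on $[m]$.

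*Proof.* No edge crosses a partition into independent blocks, so the components refine every such partition. Conversely, expand $P(x)$ in cumulants. Only partitions that refine the components contribute, so $P$ factors over the components. ∎

**Definition 3.** A set $A$ with $|A|\ge2$ is *$\gamma$-strong* if $\max_x|\kappa_A(x)|\ge\gamma$. A source is *$(d,\gamma)$-linked* if its $\gamma$-strong sets of size at most $d+1$ connect every cluster.

By Lemma 4, every source is $(m-1,\gamma)$-linked for some $\gamma>0$. If any two images in a cluster are dependent, the source is $(1,\gamma)$-linked for some $\gamma>0$.

**Theorem 2.** Let $1\le d\le m-1$, $0<\gamma\le1$ and $1\le k\le n$. There is a single $k$-bit descriptor scheme such that, for every $(d,\gamma)$-linked source,
$$P_e\le Cn^{d+1}e^{-c\gamma^2J}.$$
The constants $c,C>0$ depend only on $m,r,q$.

All constants in the proof have this dependence. We may assume that $\gamma^2J\ge C_*\log n$ for a large constant $C_*$, since otherwise the bound is trivial for $c\le1/C_*$. As $J\le n$, this also makes $n$ large.

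Call $\sigma\in G^A$ *aligned* if $S_j-\sigma_j$ is the same for all $j\in A$. For each pair $(A,\sigma)$ with $2\le|A|\le d+1$, we construct a test that satisfies the following except with probability $Ce^{-c\gamma^2J}$:

1. It accepts if $A$ is $\gamma$-strong and $\sigma$ is aligned.
2. It rejects if $\kappa_A\equiv0$ or $\sigma$ is not aligned.

There are $O(n^{d+1})$ tests. If all behave as stated, the components of the accepted sets are the clusters, and the accepted $\sigma$ determine all relative shifts within them. The theorem then follows by a union bound.

We condition on $S$ throughout. To *round* a real number $y$ means to replace it by $\lfloor y+V\rfloor$, with a fresh $V$ uniform on $[0,1)$. This is unbiased and changes $y$ by at most $1$. An integer $z$ is sent in signed unary, using $|z|+2$ bits.

### B. Registration of Pairs

Let $d=1$, and let $K=\lfloor k/C_0\rfloor$ for a large constant $C_0$. Choose a set $\mathcal F$ of $K$ distinct nontrivial characters of $G$ such that
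$$\Big|\frac1K\sum_{\chi\in\mathcal F}\operatorname{Re}\chi(u)\Big|\le\frac\gamma4\qquad\text{for all }u\ne0.$$
The mean of $\chi(u)$ over all nontrivial characters is $-1/(n-1)$. A random choice therefore works with positive probability, by Hoeffding's inequality for sampling without replacement [16].

For each symbol $x$ and each $\chi\in\mathcal F$, party $j$ sends the rounded real and imaginary parts of
$$W_{j,x}(\chi)=n^{-1/2}\sum_g\mathbf 1\{X_j(g)=x\}\overline{\chi(g)}.$$
Fix $A=\{i,j\}$, $\sigma$, and symbols $x=(x_i,x_j)$. Put $Z_j(\chi)=W_{j,x_j}(\chi)\overline{\chi(\sigma_j)}$, and likewise for $i$. Consider
$$\Gamma=\frac1K\operatorname{Re}\langle Z_i,Z_j\rangle=\frac{\|Z_i+Z_j\|^2-\|Z_i-Z_j\|^2}{4K}.$$
Its mean is $\kappa_A(x)K^{-1}\sum_\chi\operatorname{Re}\chi(u)$, where $u=(S_i-\sigma_i)-(S_j-\sigma_j)$.

Talagrand's inequality [17] implies that a nonnegative convex $O(1)$-Lipschitz function of independent, uniformly bounded vectors deviates from its root mean square by more than $y$ with probability at most $Ce^{-cy^2}$. By orthogonality of characters, it applies to $\|Z_i\pm Z_j\|$ as functions of the $n$ aligned pairs of indicators. Both mean squares are at most $K$.

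Take $y=\gamma\sqrt K/20$. Except with probability $Ce^{-c\gamma^2K}$, we get $|\Gamma-\mathbb E\Gamma|\le\gamma/8$ and $\|Z_i\|,\|Z_j\|\le2\sqrt K$. These norm bounds, for all images and symbols, make the messages fit in $C_0K$ bits.

Given the images, rounding changes $\Gamma$ by an average of $K$ independent centered terms, of size $O(1+|Z_i(\chi)|+|Z_j(\chi)|)$. On the event above, Hoeffding's inequality shows that the change exceeds $\gamma/8$ with probability at most $2e^{-c\gamma^2K}$. The test accepts if the statistic computed from the rounded coefficients exceeds $\gamma/2$ in absolute value for some $x$. It has both required properties.

### C. Multi-image Registration

Let $d\ge2$. Since $J\ge1$, we have $k\ge\sqrt n$. Let $b$ be the least positive integer with $C_0\lceil N/b\rceil^q\le k$, where $C_0$ is a large constant. Put
$$L=\lceil N/b\rceil,\qquad K=L^q,\qquad B=(2b)^q.$$
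Then $K=\Theta(k)$, $B=O(n/k)$ and $b=O(\sqrt N)$.

A thumbnail with cells of side $2b$ locates a shift only to within $O(b)$. Three dilations remove this ambiguity.

**Lemma 5.** For large $N$ there are units $\zeta_1,\zeta_2,\zeta_3$ of $\mathbb Z_N$ such that, for each nonzero $u\in\mathbb Z_N$, some $\zeta_\ell u$ is at circular distance at least $3b$ from $0$.

*Proof.* Let $u$ have order $h$, and let $\zeta$ be a uniform unit. Then $\zeta u$ is uniform on the $\varphi(h)$ elements of order $h$. These are nonzero multiples of $N/h$, so at most $6bh/N$ of them lie at distance less than $3b$ from $0$. Since $h/\varphi(h)\le1+\log_2h$, this event has probability $O(N^{-1/2}\log N)$. Three independent units all fail for some $u$ with probability $O(N^{-1/2}\log^3N)<1$. ∎

**Encoding.** For $v\in\{0,\dots,2L-1\}^q$, define the cell
$$\mathcal C_v=bv+\{0,\dots,2b-1\}^q\pmod N.$$
For each $\ell\in\{1,2,3\}$ and each symbol $x$, party $j$ computes
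$$W_{j,\ell,x}(v)=B^{-1/2}\sum_{g\in\mathcal C_v}\mathbf 1\{X_j(\zeta_\ell^{-1}g)=x\}$$
and rounds it to $Y_{j,\ell,x}(v)$. It sends the successive differences of each array, in a fixed order of the $v$. The decoder learns each array up to an additive constant.

One array costs $O(K)+2\sum_v|W(v)-\mathbb EW(v)|$ bits. Each pixel lies in at most $6^q$ cells. For any choice of signs, $\sum_v\pm(W(v)-\mathbb EW(v))$ is therefore a combination of independent centered indicators whose squared coefficients sum to $O(n/B)=O(K)$. Hoeffding's inequality and a union bound over the $2^{O(K)}$ choices of signs show that the whole message fits in $C_0K\le k$ bits, except with probability $Ce^{-K}$. This is small enough, since $k\ge J$.

**The signal.** Fix $A$, $\sigma$, $x\in[r]^A$ and $\ell$. For $j\in A$, write
$$-\zeta_\ell\sigma_j\equiv bo_j+f_j\pmod N,\qquad o_j\in\{0,\dots,L-1\}^q,\quad f_j\in\{0,\dots,b-1\}^q.$$
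Form the vectors
$$\mathbf Y(v)=\big(Y_{j,\ell,x_j}(o_j+v)\big)_{j\in A},\qquad v\in\{0,\dots,L-1\}^q.$$
Coordinate $j$ is computed from the pixels $\tilde X_j(\zeta_\ell^{-1}g)$ with $g$ in the box
$$bv-f_j+\zeta_\ell(S_j-\sigma_j)+\{0,\dots,2b-1\}^q.\tag{5}$$
All the $\mathbf Y(v)$ have the same law, by translation invariance. Independent unbiased rounding preserves expectations of products of distinct coordinates, and hence the joint cumulant. By multilinearity and independence across locations, the joint cumulant of $\mathbf Y(v)$ is
$$B^{-|A|/2}\,I_\ell\,\kappa_A(x),\tag{6}$$
where $I_\ell$ is the number of points common to the boxes (5).

If $\sigma$ is aligned, then $I_\ell\ge b^q$ for every $\ell$. Otherwise, apply Lemma 5 to a nonzero coordinate of some $(S_i-\sigma_i)-(S_j-\sigma_j)$. For one $\ell$, the corners of boxes $i$ and $j$ are more than $2b$ apart in that coordinate, so $I_\ell=0$.

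Define $\alpha$ by $3\alpha=2^{-q}\gamma B^{-(d-1)/2}$. In the situation of property 1, some $x$ makes (6) at least $3\alpha$ in absolute value for all three $\ell$. In the situation of property 2, for every $x$ some $\ell$ makes (6) zero. It thus suffices to estimate each cumulant within $\alpha$, and to accept when, for some $x$, all three estimates exceed $\alpha$ in absolute value.

**Estimation.** For $h\le L$, take $H=\lfloor L/h\rfloor^q$ disjoint cubes of indices $v$, of side $h$, on a regular grid. On each cube compute the joint cumulant of the empirical distribution of the $\mathbf Y(v)$. Output the median of these $H$ values.

The unknown additive constants do not affect this computation. For the same reason we may center the $\mathbf Y(v)$ in the analysis. Their moments of any fixed order are then bounded by constants, by Hoeffding's inequality.

The vector $\mathbf Y(v)$ depends only on its own rounding variables and on the source inside the boxes (5). These have side $2b$ and spacing $b$, so they meet the boxes of only $O(1)$ other indices. Each empirical mixed moment on a cube therefore has variance $O(h^{-q})$. The cumulant is a fixed polynomial in these moments. By Chebyshev's inequality, each cube estimates (6) within $C_1h^{-q/2}$ with probability at least $3/4$.

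Likewise, a cube uses one box of side at most $2hb$ in each image, and these boxes have spacing $hb$. The cubes thus have a dependency graph of maximum degree $\Delta=O(1)$. Janson's inequality [18] states that a sum of $H$ indicators with such a graph exceeds its mean by $yH$ or more with probability at most $e^{-2y^2H/(\Delta+1)}$. So the median is within $C_1h^{-q/2}$ of (6), except with probability $e^{-cH}$.

Choose the least positive integer $h$ with $C_1h^{-q/2}\le\alpha$. Then $h^q=O(\gamma^{-2}B^{d-1})$, and
$$(L/h)^q=\Omega\big(\gamma^2K/B^{d-1}\big)=\Omega(\gamma^2J).$$
For large $C_*$ this gives $h\le L$ and $H=\Omega(\gamma^2J)$. The proof of Theorem 2 is complete. ∎

### D. Optimal Descriptor Length

**Corollary 1.** Consider sequences of $k_n$-bit descriptor schemes that do not depend on the source.

(a) A sequence that is consistent for every source exists if and only if
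$$\frac{k_n}{n^{(m-2)/(m-1)}(\log n)^{1/(m-1)}}\to\infty.$$
The same is true for one-pass schemes.

(b) A sequence that is consistent for every source with pairwise dependence within clusters exists if and only if $k_n/\log n\to\infty$.

*Proof.* Take $d=m-1$ in (a) and $d=1$ in (b). The condition then reads $J/\log n\to\infty$.

Suppose it holds. Replace $k_n$ by $\min\{k_n,n\}$ and apply Theorem 2 with $\gamma_n=\min\{1,(\log n/J)^{1/4}\}$. Each source in the class is $(d,\gamma_n)$-linked for large $n$, and $\gamma_n^2J/\log n\to\infty$. Hence $P_e\to0$.

Otherwise $J\le M\log n$ along a subsequence, for some $M$. Choose a small $\epsilon>0$ with $C_m\epsilon^2M\le1/2$. In (a), use the parity source on two of the symbols. In (b), use $2^{-m}(1+\epsilon m^{-2}\sum_{i<j}x_ix_j)$. Theorem 1 gives $P_e\ge1/2-o(1)$ along the subsequence. ∎

**Corollary 2.** Fix a source that is positive, $d$-wise independent, $(d,\gamma)$-linked and not a product. The least descriptor length that achieves a fixed error probability in $(0,1)$ is
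$$\Theta\big(n^{1-1/d}(\log n)^{1/d}\big).$$
For $k$ between a large constant multiple of this length and $n$, the least error probability is $\exp(-\Theta(k^d/n^{d-1}))$.

*Proof.* Relabel the images so that $1$ and $m$ share a cluster, and combine Theorems 1 and 2. ∎

For $d=m-1$ the linking hypothesis holds automatically for some $\gamma>0$. For any source in Corollary 2, the error exponent at $R\le1$ bits per pixel is $\Theta(R^d)$. In particular, the exponential consistency obtained in [1] from whole images cannot survive compression to $o(n)$ bits.

**Remark 1.** If the images are already registered, $O(\gamma^{-2})$ aligned pixels suffice to estimate all the $\kappa_A$ within $\gamma/3$, and so to cluster with small constant error. With unknown shifts, the testing bound in Theorem 1 shows that deciding whether $m$ images form a parity cluster or are independent takes $\Omega(n^{(m-2)/(m-1)})$ bits per descriptor. This quantifies the view in [1] that clustering and registration cannot be treated separately.

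## V. Registration with Interaction

The proof of Lemma 2 used the independence of the influences from the shifts. This can fail once all $m$ parties exchange messages. We replace it by a hypercontractive inequality and obtain a smaller exponent.

**Theorem 3.** For each $m\ge3$ there are $\epsilon_1,C>0$ such that the following holds. Let $0<\epsilon\le\epsilon_1$ and $J'=n(k/n)^{m/2}$. Under $P_\epsilon$, every $k$-bit interactive scheme estimates $S_m-S_1$ incorrectly with probability at least
$$\max\Big\{1-\tfrac1n-\sqrt{CJ'},\ \tfrac14e^{-CJ'}\Big\}.$$
The two error probabilities of any test between $P_\epsilon$ and the uniform source sum to at least $1-\sqrt{CJ'}$.

In particular, a consistent algorithm that makes several passes over the images needs the product of its passes and its memory to be $\Omega(n^{1-2/m})$. Constants in this section depend only on $m$.

### A. A Coupling for One Pixel

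Put $\theta=2^m\epsilon$. For $a\in[-\frac35,\frac35]^m$ and $u\in\{\pm1\}^m$, define
$$\omega_a(u)=\Big(1+\theta\prod_ju_j\Big)\prod_j(1+a_ju_j),\qquad e_a(u)=\prod_ja_j+\sum_ju_j\prod_{i\ne j}a_i,$$
and let $Q_a=2^{-m}(\omega_a-\theta e_a)$.

**Lemma 6.** If $\theta$ is small enough, then for every such $a$, $Q_a$ is a positive pmf under which $u_j$ has mean $a_j$. For nonnegative functions $\phi_j$,
$$\mathbb E_{Q_a}\prod_j\phi_j(u_j)\le\prod_j\|\phi_j\|_{4/3},\tag{7}$$
where the norms are taken in the marginals. Moreover,
$$\mathbb E_{Q_a}\log\frac{2^mQ_a}{\omega_a}\le C\Big(\prod_j|a_j|+\sum_j\prod_{i\ne j}a_i^2\Big).\tag{8}$$

*Proof.* We have $\prod_ju_j(1+a_ju_j)=\prod_j(u_j+a_j)$, and $e_a$ is the part of this polynomial of degree at most one in $u$. So $Q_a$ has the same mass and marginals as the product pmf $Q_a^0=2^{-m}\prod_j(1+a_ju_j)$. It differs from $Q_a^0$ by $O(\theta)$, which gives positivity.

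Let $R_j$ keep coordinate $j$ with probability $\rho_0$ and otherwise resample it from its marginal. Both marginal probabilities are at least $1/5$. By the hypercontractivity theorem for finite probability spaces [19, Ch. 10], some $\rho_0=\rho_0(m)>0$ gives $\|R_j\phi\|_m\le\|\phi\|_{4/3}$ for all $\phi$.

Apply $\bigotimes_jR_j^{-1}$ to the measure $Q_a$. The result $Q'$ has the same marginals and equals $Q_a^0+O(\theta)$, so it is a pmf for small $\theta$. Hölder's inequality gives
$$\mathbb E_{Q_a}\prod_j\phi_j=\mathbb E_{Q'}\prod_jR_j\phi_j\le\prod_j\|R_j\phi_j\|_m,$$
which proves (7).

Finally, $\log(1+y)\le y$ bounds the left side of (8) by
$$2^{-m}\sum_u(\omega_a-\theta e_a)\frac{-\theta e_a}{\omega_a}=-\theta\prod_ja_j+\theta^22^{-m}\sum_u\frac{e_a^2}{\omega_a}.$$
Here $\omega_a$ is bounded below by a positive constant, and $2^{-m}\sum_ue_a^2=\prod_ja_j^2+\sum_j\prod_{i\ne j}a_i^2$. This proves (8). ∎

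### B. Error Analysis

*Proof of Theorem 3.* Fix the scheme's randomness. Let $\mu$ and $\mu_0$ be the laws of the shifts and the full transcript under $P_\epsilon$ and under the uniform source. Under $\mu_0$ the shifts are independent of the transcript. By the second inequality in (4) and Pinsker's inequality, it suffices to prove $D(\mu_0\|\mu)=O(J')$.

Generate all $m$ images by drawing hidden images from the parity source with bias $\theta$, and flipping each pixel independently with probability $1/4$. Fix a transcript $\tau$, and let $\alpha_j$ be the uniform measure of $\mathcal R_j(\tau)$. Put
$$\Lambda=-\log\mu_0(\tau)=\sum_j\log(1/\alpha_j)\le mn\log2.$$
Define $F_j$ and $\beta_j$ by Lemma 1 with $\delta=1/4$. Then $f_j=F_j/\alpha_j$ is a probability density with respect to the uniform measure. Set $\bar\beta_j(g)=\mathbb E_{f_j}\beta_j(g)$. Since $\mathbb E_{f_j}\log f_j\ge0$,
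$$\sum_g\bar\beta_j(g)\le32\,\mathbb E_{f_j}\log\frac1{\alpha_jf_j}\le32\Lambda.\tag{9}$$

Now fix $S=s$ and order $G$. In the aligned frame, factor each density by the chain rule:
$$f_j(U_j)=\prod_g\big(1+a_j(g)\tilde U_j(g)\big),\qquad a_j(g)=\mathbb E_{f_j}\big[\tilde U_j(g)\mid\tilde U_j(g'),\ g'<g\big].$$
The conditional mean of a pixel given all the others has absolute value $|y-1|/(y+1)$, where $y\in[1/4,4]$ is the ratio in Lemma 1 for flipping that pixel. Jensen's inequality therefore gives
$$|a_j(g)|\le\tfrac35,\qquad\mathbb E_{f_j}a_j(g)^2\le\bar\beta_j(g-s_j).\tag{10}$$

Define a law $Q$ by drawing the vectors $\tilde U(g)$ in order, each from $Q_{a(g)}$. Let $\phi_j$ be a nonnegative function of $\tilde U_j$. By (7), the process
$$\prod_j\mathbb E_{f_j}\big[\phi_j^{4/3}\mid\tilde U_j(g'),\ g'\le g\big]^{3/4}$$
is a supermartingale under $Q$. Hence
$$\mathbb E_Q\prod_j\phi_j\le\prod_j\big(\mathbb E_{f_j}\phi_j^{4/3}\big)^{3/4}.\tag{11}$$

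The likelihood ratio of the transcript is
$$\frac{\mu(\tau\mid s)}{\mu_0(\tau)}=\sum_{\tilde U}\prod_g2^{-m}\omega_{a(g)}(\tilde U(g))=\mathbb E_Q\prod_g\frac{\omega_{a(g)}(\tilde U(g))}{2^mQ_{a(g)}(\tilde U(g))}.$$
Apply Jensen's inequality and (8). Then use (11) and (10), together with $\|a_j\|_{4/3}\le\|a_j\|_2$ and $|a_j|^{8/3}\le a_j^2$. We obtain
$$\log\frac{\mu_0(\tau)}{\mu(\tau\mid s)}\le C\sum_g\Big(\prod_j\bar\beta_j(g-s_j)^{1/2}+\sum_j\prod_{i\ne j}\bar\beta_i(g-s_i)^{3/4}\Big).$$
The arrays $\bar\beta_j$ do not depend on $s$. By concavity and (9), the average of the right side over independent uniform shifts is
$$O\Big(n(\Lambda/n)^{m/2}+n(\Lambda/n)^{3(m-1)/4}\Big)=O\big(n(\Lambda/n)^{m/2}\big).$$
The last step uses $\Lambda=O(n)$ and $3(m-1)/4\ge m/2$. Averaging over $\tau\sim\mu_0$ and applying (2) gives $D(\mu_0\|\mu)=O(J')$. ∎

## VI. Conclusion

For a fixed number of translated images with i.i.d. pixels, we found how much of each image universal clustering and registration must keep. The threshold is $\log n$ bits when images in a cluster are pairwise dependent, and $n^{(m-2)/(m-1)}(\log n)^{1/(m-1)}$ bits when every joint law is allowed.

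Two questions remain open here. For interactive schemes our bounds leave the power of $n$ between $1-2/m$ and $1-1/(m-1)$. We also have not determined the optimal descriptor length for every individual source, in particular when dependencies of several different orders are needed to connect a cluster.
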